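# Rank Changepoint Tests with Learned Scores under Serial Dependence: An Invariance Principle and Its Information Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ART changepoint test of Cui, Geng, Wang, Wang and Zou ranks scores that any algorithm may learn from the unordered sample. It is exact for independent data. We ask whether the algorithm can remain arbitrary when the data form a Markov chain. If the maximal correlation $\rho$ is bounded away from one, it can, provided that consecutive observations share at most $(1-\epsilon)\log n$ nats of Rényi information. The studentized rank CUSUM process then converges to a Brownian bridge, uniformly over all algorithms. Its variance is inflated by at most $(1+\rho)/(1-\rho)$, just as for a fixed score. No complexity, stability or consistency condition is needed. This gives a test that is exact under independence and asymptotically exact under dependence, together with error control for multi-scale inference. The threshold $\log n$ is sharp: above it, some algorithm makes the rank CUSUM statistic diverge, even when $\rho\to0$. For high-dimensional Gaussian autoregressions we determine the exact exponent of divergence.

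## 1 Introduction

Changepoint analysis of complex data often begins by reducing each observation to a scalar score. Cui et al. (2025) showed that this score may be fitted to the very sample being tested, as long as the fit ignores the time order. For independent and identically distributed (iid) observations, the ranks of such scores form a uniform permutation. Their procedure, ART, is therefore exact whether the scores come from a LASSO fit, a clustering or a neural network.

Time-ordered data are seldom independent. Cui et al. report that ART keeps its size in a regression experiment with autoregressive errors, but they give no theory for dependent data. For a fixed score, weak dependence only changes a variance. A learned score can do much more, because the unordered sample may reveal the order. Take $Z_i=(y_i,y_{i-1})$ with continuous iid $y_i$. This sequence is 1-dependent, yet an order-blind algorithm can chain the pairs together and return the score $i$ for $Z_i$. Mixing conditions alone thus cannot protect ART.

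This raises a question. How much serial dependence can ART tolerate if nothing but symmetry is assumed of the learning algorithm?

### 1.1 Our contributions

We answer the question for Markov chains and the rank CUSUM aggregation.

- **An invariance principle for all algorithms.** Below $\log n$ nats of information per step, the rank CUSUM process is asymptotically a scaled Brownian bridge. The Bartlett estimator recovers the scale, which obeys the same bounds as for a fixed score.
- **A sharp threshold.** Above $\log n$ nats, some symmetric transformation makes the rank CUSUM statistic diverge under the null hypothesis.
- **The exact size of the failure.** For Gaussian autoregressions with vanishing correlation and $c\log n$ nats per step, $1<c<2$, the worst-case statistic is $n^{\gamma/2+o(1)}$, where $\gamma=\{1-\sqrt{c(2-c)}\}/2$.
- **Error control in the presence of changes.** An explicit inflation of the ART threshold controls the family-wise error rate over intervals of length proportional to $n$.

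### 1.2 Related literature

Rank changepoint tests with a fixed score are well understood under weak dependence (Dehling et al., 2015). Empirical process theory extends such limits to function classes of controlled entropy (Doukhan et al., 1995). Our class contains all $n!$ rankings of the sample. In conformal prediction for time series, Chernozhukov et al. (2018) require the fitted scores to approximate oracle scores, and Barber and Pananjady (2025) treat scores trained on separate data. Those results concern the rank of one observation. A CUSUM test requires the joint fluctuations of all ranks at scale $\sqrt n$.

The closest probabilistic work concerns hidden orderings. Bagaria et al. (2020) found the threshold for exact recovery of a planted Hamiltonian cycle. Dai et al. (2023) describe the thresholds $\log n$ and $2\log n$ for Gaussian matching, and the curve $\gamma$ is their elliptic error exponent. Our constructions of harmful scores adapt these ideas. The main novelty lies in the upper bounds, since counting misidentified neighbours does not bound a CUSUM.

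The proofs borrow splitting (Nummelin, 1978), path rewiring in the spirit of Pósa (1976), expander pruning (Saranurak and Wang, 2019), and an entropy argument for permanents (Radhakrishnan, 1997). The variance bounds for fixed functions of a Markov chain are in Peligrad (2012).

### 1.3 Structure and notations

Section 2 treats testing, Section 3 treats multiple changepoints, and Section 4 concludes. The supplementary material contains the proofs.

**Notations:** We write $[n]=\{1,\dots,n\}$ and use $\Rightarrow$ for weak convergence. A standard Brownian bridge is denoted by $\mathbb B$. State spaces, distributions and transformations may depend on $n$.

## 2 Main results and key principles

### 2.1 Data and dependence model

Under the null hypothesis, $\mathcal D=(Z_1,\dots,Z_n)$ is a stationary Markov chain on a standard Borel space, with marginal law $P$. It need not be reversible. Suppose that $(Z_1,Z_2)$ has density $L$ with respect to $P\otimes P$. Let
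$$\rho=\sup_{f,g}\operatorname{Corr}\{f(Z_1),g(Z_2)\},\qquad \lambda=\frac{1+\rho}{1-\rho}.$$
Let $\beta(t)$ be the total variation distance between the law of $(Z_1,Z_{1+t})$ and $P\otimes P$.

**Assumption 1.** There are constants $\bar\rho<1$, $\kappa\in(0,1/2]$ and $\epsilon\in(0,1)$ such that:

(i) (Correlation) $\rho\le\bar\rho$.

(ii) (Information) $\kappa^{-1}\log\mathbb E\{L(Z_1,Z_2)^\kappa\}\le(1-\epsilon)\log n$.

The left side of (ii) is the Rényi divergence of order $1+\kappa$ from independence. When finite, it decreases to the mutual information as $\kappa\downarrow0$.

**Example 1 (Gaussian autoregression).** Let $Z_{i+1}=\rho Z_i+\sqrt{1-\rho^2}\,e_{i+1}$, with $e_i$ iid $\mathcal N(0,I_d)$ and $0\le\rho\le\bar\rho$. The mutual information is $I=-\frac d2\log(1-\rho^2)$. Suppose that $I/\log n\to c<\infty$. The variable $\log L(Z_1,Z_2)$ is distributed as $I+\rho\sum_{j\le d}U_jV_j$, with independent standard normal $U_j,V_j$. It follows that $\kappa^{-1}\log\mathbb EL^\kappa\le(1+\kappa)I$, so Assumption 1 holds whenever $c<1$.

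**Example 2 (Regression with autoregressive errors).** Let $Z_i=(x_i^\top\theta+\varepsilon_i,x_i)$. The covariates are iid and independent of the errors, which are Gaussian AR(1). The quantities in Assumption 1 are those of the scalar errors, so it holds in every dimension.

A *symmetric transformation* produces scores $S_i=\mathbb S(Z_i;\mathcal D)$, where $\mathbb S$ is invariant under permutations of $\mathcal D$. We regard the independent noise that ART uses to break ties as an extra coordinate of $Z_i$. This changes neither $L$ nor $\rho$, and it makes the observations distinct.

Let $R_i$ be the rank of $S_i$, and define
$$a_i=\frac{R_i-(n+1)/2}{n},\qquad X(t)=\sum_{i\le t}a_i,\qquad T_n=n^{-1/2}\max_t|X(t)|.$$
Thus $T_n$ is the rank CUSUM statistic. Set $X=0$ outside $[0,n]$. The Bartlett estimator with bandwidth $h$ is
$$\hat\sigma_h^2=\frac1{nh}\sum_{t\in\mathbb Z}\{X(t+h)-X(t)\}^2.$$

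### 2.2 An invariance principle

**Theorem 1.** Suppose that Assumption 1 holds, and let $h=\lfloor n^b\rfloor$ for a fixed $b\in(0,1)$. For every sequence of symmetric transformations:

(i) (Invariance) $X(\lfloor n\,\cdot\rfloor)/(\hat\sigma_h\sqrt n)\Rightarrow\mathbb B$ in $D[0,1]$.

(ii) (Scale) $\lambda^{-1}-o_P(1)\le12\hat\sigma_h^2\le\lambda+o_P(1)$.

Since the sequence is arbitrary, both statements are uniform over transformations. Neither the fitted score nor $\hat\sigma_h$ needs to converge.

The constant $\lambda$ cannot be reduced, even for a fixed score. Divide $[0,1]$ into $K$ equal cells. Let the chain resample within its current cell with probability $\rho$, and within $[0,1]$ otherwise. The score $z$ has variance inflation $1+(1-K^{-2})(\lambda-1)$.

Recall that the ART p-value $p_B$ is the randomized upper rank of the observed statistic among $B$ further copies computed from uniform permutations, divided by $B+1$. The ratio $T_n/\hat\sigma_h$ depends only on the ranks, so it is a legitimate ART aggregation.

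**Corollary 1.** With the aggregation $T_n/\hat\sigma_h$, the p-value $p_B$ is exactly uniform for iid data and asymptotically uniform under Assumption 1, for all symmetric transformations. If $\rho\to0$, the same holds for the aggregation $T_n$.

Exactness is Theorem 1 of Cui et al. (2025). The asymptotic claims hold because the observed and simulated statistics are independent and have the same continuous limit law. As for power, $\hat\sigma_h^2\le h/12$ always, so the studentized statistic diverges whenever $T_n/\sqrt h$ does.

**Example 2 (Revisited).** Cui et al. use the autoregressive coefficient $0.6$, so $\lambda=4$. With Gaussian errors, Theorem 1 covers their screened $K$-means scores. The nearly nominal size they observe is a property of those scores: for the score $y-x^\top\theta$, the variance inflation is $1+\frac{12}\pi\sum_{k\ge1}\arcsin(0.6^k/2)\approx3.9$. Studentization handles both scores.

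The proof of Theorem 1 has three steps.

1. We rewire the sample path without changing its unordered set of values. This shows that stretches of data can be relocated in time without the algorithm noticing.
2. Relocation gives the Brownian limit. It also shows that the quadratic variation is the same at all polynomial scales.
3. An entropy argument bounds the quadratic variation at one small scale.

### 2.3 Above the threshold

**Theorem 2.** Suppose that $P$ has no atoms, $\beta(\lfloor\sqrt n\rfloor)=o(1/n)$, and $L(Z_1,Z_2)/n\to\infty$ in probability. Then $T_n\to\infty$ in probability for some sequence of symmetric transformations.

In Example 1, $\operatorname{Var}(\log L)\le2I$, and Pinsker's inequality gives $\beta(t)\le\rho^{t-1}\sqrt I$. Hence Theorem 2 applies whenever $c>1$.

Now let $\rho\to0$ in that example. Every fixed score then has variance inflation tending to one, whatever the dimension. Nevertheless, for $\alpha>1/(B+1)$, the worst-case size of rank CUSUM ART jumps from $\alpha$ to one at
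$$d\rho^2\sim2\log n.$$
The next theorem measures the failure beyond this point.

**Theorem 3.** In Example 1, let $\rho\to0$, and put
$$\gamma=\tfrac12\{1-\sqrt{c(2-c)}\}\ \text{ for }1<c<2,\qquad \gamma=1\ \text{ for }c>2.$$
Fix $\delta>0$. Every sequence of symmetric transformations satisfies $\Pr(T_n\le n^{\gamma/2+\delta})\to1$. Some sequence satisfies $\Pr(T_n\ge n^{\gamma/2-\delta})\to1$.

## 3 Multiple changepoint analysis

Now let $\mathcal D$ be a Markov chain that is stationary between consecutive changepoints. Suppose that each segment satisfies Assumption 1, with common constants and with maximal correlation at most $\rho$. A piecewise constant mean added to Example 1 with $c<1$ is one such model.

For an interval $\mathcal I=(s,e]$, the local rank CUSUM statistic is
$$T_{\mathcal I}=|\mathcal I|^{-3/2}\max_{s<t<e}\Big|\sum_{s<i\le t}\sum_{t<j\le e}\{\mathbb 1(R_j<R_i)-1/2\}\Big|.$$
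Let $\mathscr I$ be a deterministic family of intervals, and let $t_{\alpha,B}$ be its simulated ART threshold. This threshold is independent of the data. For iid data, $\Pr(\max_{\mathscr I}T_{\mathcal I}>t_{\alpha,B})\le\alpha$ (Cui et al., 2025, Corollary 1).

**Theorem 4.** Suppose that $\liminf_n\min_{\mathscr I}|\mathcal I|/n>0$. For every sequence of symmetric transformations,
$$\limsup_n\Pr\big\{T_{\mathcal I}>\sqrt\lambda\,t_{\alpha,B}\text{ for some }\mathcal I\in\mathscr I\text{ lying within one segment}\big\}\le\alpha.$$
If $\rho\to0$, the factor $\sqrt\lambda$ can be omitted.

ART localization and post-detection inference make a false claim only when an interval within one segment exceeds the threshold. Theorem 4 therefore controls both error rates for such families.

## 4 Conclusion

Below $\log n$ nats per step, learning the score from the whole sample leaves the worst-case null behaviour of the rank CUSUM statistic the same as for fixed scores. Above that level, learning can create a spurious change.

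Several cases remain open. We do not treat the nonparametric likelihood aggregation, short intervals in Theorem 4, or the critical cases $c=1,2$. Theorem 2 shows that the threshold is sharp for $T_n$ and for Theorem 1 as a whole. The studentized test alone may remain valid somewhat beyond it.

# Supplementary material

Section S.1 sets up the argument. Section S.2 proves the theorems, and Section S.3 proves the main lemmas.

## S.1 A decomposition into pieces

Let $\mathcal S$ be the $\sigma$-field generated by the unordered sample, $Z_1$ and $Z_n$. A *score* is a function on the sample that is chosen $\mathcal S$-measurably. Our upper bounds hold for all rankings of such scores.

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. We write $U\prec V$ if $\Pr(|U|>n^\delta V)$ is negligible for every $\delta>0$. All bounds are uniform in scores and indices. Thus $\prec$ survives maxima of polynomially many terms, and it gives moment bounds for polynomially bounded variables.

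Put $r=\lceil\log^2n\rceil$.

**Condition M.** The coefficient $\beta(r-1)$ is negligible. The law of $(Z_1,Z_2)$ dominates $q\nu$ for a probability measure $\nu$ with marginals $\nu_1,\nu_2$. This measure has density $\ell\le\Lambda$ with respect to $\nu_1\otimes\nu_2$, and maximal correlation at most $\theta$. Here $\Lambda\le qn^{1-2\eta}$, and $\theta<1$ and $\eta>0$ are constants.

Assume Condition M, and extend the chain beyond time $n$. Replace the pairs $(Z_{jr},Z_{jr+1})$ by iid pairs, keeping the conditional laws of the stretches between them. This changes the law of $\mathcal D$ by at most $n\beta(r-1)$ in total variation.

Each pair is a mixture with weight $q$ on $\nu$. Call it a *cut* if it is drawn from that component. Let $t_0<t_1<\cdots$ be the times $jr$ of the cuts. They divide the sequence into *pieces*
$$D_0=(Z_1,\dots,Z_{t_0}),\qquad D_j=(Z_{t_{j-1}+1},\dots,Z_{t_j}).$$
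Write $y(D)$ and $x(D)$ for the first and last observations of a piece. The *links* $(x(D_j),y(D_{j+1}))$ are iid with law $\nu$. Given the links, the pieces are independent, and each $D_j$ with $j\ge1$ is drawn from its endpoints by the same kernel. Let $\mu$ be the law of $D_1$. Under $\mu$, the two endpoints are independent.

Let $\hat m=\max\{j:t_j<n\}$, so that $\hat m+1$ is binomial. In Lemmas S.2–S.4 we condition on $\hat m=m$, where $\Pr(\hat m=m)\ge n^{-2}$. The excluded values have total probability at most $1/n$. Binomial and geometric tail bounds give
$$m\sim qn/r,\qquad m\ge n^\eta,\qquad\Lambda\le m^{1-\eta}.$$
Outside a negligible event, $D_0,\dots,D_{m+1}$ have length at most $r^2/q$. If $q\ge1/2$, then also
$$t_j-t_{j'}-(j-j')r/q\prec|j-j'|^{1/2}.\tag{S.1}$$

Let $\mathcal G$ consist of $D_0$, $D_{m+1}$ and the multiset $\{D_1,\dots,D_m\}$. It determines whether $\hat m=m$, and on that event it determines the information in $\mathcal S$.

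Put $k=2\lceil\log^2m\rceil$, $g=2k+1$ and $\zeta=\eta/30$. A list of at most $m^\zeta$ intervals in $[m]$ is *admissible* if:

- the intervals are separated from one another, and from both ends, by at least $g$ places;
- at least $m^{1-2\zeta}$ places are left uncovered.

The *$l$-tiles* are the intervals $((i-1)l,il]\subset[m]$. To *trim* an interval is to remove $g$ places at each end.

Finally, consider a score $f$ with $|f|\le1$ and $\sum_if(Z_i)=0$. Let $b_j$ be its sum over $D_j$, centred so that $\sum_{j\in[m]}b_j=0$. Put $A(I)=\sum_{j\in I}b_j$.

## S.2 Proofs of the theorems

### S.2.1 Proof of Theorem 1

**Lemma S.1.** Assumption 1 implies Condition M with $q\ge1/2$, for large $n$.

**Lemma S.2 (Relocation).** Under Condition M, consider two admissible lists with the same sequence of lengths. Let $\mathsf P,\mathsf P'$ be the corresponding joint laws of $\mathcal G$ and the contents of the listed intervals. Uniformly over events $E$,
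$$\mathsf P(E)\le(1+m^{-\zeta})\mathsf P'(E)+\text{a negligible term}.$$

**Lemma S.3 (Increments).** Under Condition M, $A(I)\prec q^{-1}|I|^{1/2}$ for intervals $I\subset[m]$. Consequently, for intervals $\mathcal I\subset[n]$,
$$\sum_{i\in\mathcal I}f(Z_i)\prec q^{-1}\min(|\mathcal I|,m)^{1/2}.$$
In particular, $T_n\prec q^{-1/2}$.

**Lemma S.4 (Quadratic variation).** Suppose that Condition M holds with $q\ge1/2$. For the score $a$, let $Q_l$ be the sum of $A(I)^2$ over the $l$-tiles. If $h=n^{b+o(1)}$ and $l=n^{b'+o(1)}$ with $b,b'\in(0,1)$, then $\hat\sigma_h^2-Q_l/n=o_P(1)$.

**Lemma S.5 (Short windows).** Under Assumption 1, Theorem 1(ii) holds for all sufficiently small $b>0$.

*Proof of Theorem 1.* By Lemma S.4, any two of the permitted bandwidths give estimators that differ by $o_P(1)$. So (ii) follows from Lemma S.5.

For (i), let $J=\lfloor n^{\zeta/2}\rfloor$ and $l=\lfloor\hat m/J\rfloor$. Let $A_1,\dots,A_J$ be the sums over the trimmed $l$-tiles. Any $J-1$ of these tiles, in any order, form an admissible list. Let $\pi$ be an independent uniform permutation of $[J]$. By Lemma S.2, the laws of
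$$(\mathcal G,A_1,\dots,A_{J-1})\quad\text{and}\quad(\mathcal G,A_{\pi(1)},\dots,A_{\pi(J-1)})$$
are at total variation distance $o(1)$. Centring and Lemmas S.3–S.4 give
$$\max_i|A_i|+\Big|\sum_iA_i\Big|=o_P(\sqrt n),\qquad\sum_iA_i^2=n\hat\sigma_h^2+o_P(n).$$
By (ii), $\hat\sigma_h$ is bounded away from zero in probability.

We use the following result (Billingsley, 1968, Section 24). If the rows of an array are exchangeable, and their sums, sums of squares and largest absolute values tend in probability to $0$, $1$ and $0$, then their partial-sum processes converge to $\mathbb B$. Apply it to $(A_{\pi(i)})_{i<J}$ divided by its Euclidean norm, and transfer the conclusion to $(A_i)_{i<J}$.

By (S.1), $t_{il}/n=i/J+o_P(1)$ uniformly in $i$. By Lemma S.3, the oscillation of $X$ within tiles is $o_P(\sqrt n)$, and so is the total effect of trimming. This proves (i). ∎

The same proof shows that **(i) holds conditionally on any $\mathcal S$-events whose probabilities stay bounded away from zero**. Indeed, the total variation comparison includes $\mathcal G$, and $\pi$ is independent of the data.

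### S.2.2 Proof of Theorem 2

**Lemma S.6.** Let $w\to\infty$ with $w=o(n)$. Suppose that the unordered sample determines $\lfloor n/w\rfloor$ disjoint subsets of size $w$, and that only $o_P(n/w)$ of them meet both halves of the time axis. For any $\omega_n\to\infty$, some symmetric transformations satisfy $\Pr(T_n\ge\sqrt w/\omega_n)\to1$.

*Proof.* Number the subsets and their elements using a fixed Borel order. Draw an independent uniform permutation $\pi$ of the subsets. Give subset $j$ the ranks in $(w\pi(j)-w,w\pi(j)]$, and rank the leftover points last.

If subset $j$ has $n_j$ points in the first half, then
$$nX(\lfloor n/2\rfloor)=w\sum_jn_j\pi(j)+\text{a term free of }\pi.$$
The numbers $n_j/w$ lie in $[0,1]$, and their empirical variance tends to $1/4$. By the combinatorial central limit theorem (Hoeffding, 1951), the display is asymptotically normal given the data, with standard deviation of order $w^{1/2}n^{3/2}$. The claim therefore holds on average over $\pi$, and hence for some fixed $\pi$. ∎

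*Proof of Theorem 2.* Choose $v_n\to\infty$ such that $\Pr\{L(Z_1,Z_2)\le nv_n\}\to0$. Join two observations if $L$ exceeds $nv_n$ in either order. Only $o_P(n)$ consecutive pairs are not joined. Since $(P\otimes P)(L>nv_n)\le1/(nv_n)$, the expected number of edges spanning at least $\sqrt n$ time steps is at most
$$n/v_n+n^2\beta(\lfloor\sqrt n\rfloor)=o(n).$$

Let $w\to\infty$ slowly, and choose a largest family of disjoint connected sets of size $w$. Blocks of consecutive observations show that it has $(1-o_P(1))n/w$ members. A member that meets both halves contains a long edge or a point within $\sqrt n$ of time $n/2$. There are $o_P(n/w)$ such members. Complete the family from the remaining points, and apply Lemma S.6 with $\omega_n=w^{1/4}$. ∎

### S.2.3 Proof of Theorem 3

Here $d\rho^2\sim2c\log n$. For $1<c<2$, the number $\sqrt\gamma$ is the smaller root of $t^2+(\sqrt c-t)^2=1$.

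**Upper bound.** The case $c>2$ is trivial. For $1<c<2$, choose $\tau\in(0,1)$ with
$$c\tau^2+c(1-\tau)^2<1.\tag{S.2}$$
The infimum of $c(1-\tau)^2$ over such $\tau$ is $\gamma$.

Let $E$ be the set of pairs $(x,y)$ whose squared norms lie within $2\sqrt d$ of $d$ and whose angle has cosine in $[\tau\rho,1/2]$. Let $\nu$ be $P\otimes P$ conditioned on $E$. Under $P\otimes P$, each norm condition has probability at least $1/2$. The cosine is independent of the norms and has density of order $\sqrt d(1-s^2)^{(d-3)/2}$. Hence
$$(P\otimes P)(E)=n^{-c\tau^2+o(1)},\qquad\Lambda=n^{c\tau^2+o(1)}.$$
On $E$,
$$\log L=I+\frac{2\rho\langle x,y\rangle-\rho^2(\|x\|^2+\|y\|^2)}{2(1-\rho^2)}\ge\{c(2\tau-1)-o(1)\}\log n.$$
We may therefore take $q=n^{-c(1-\tau)^2+o(1)}$. By (S.2), $\Lambda\le qn^{1-2\eta}$ for some $\eta>0$.

Under $\nu$, the norms are independent of each other and of the directions. The directions are coupled by a rotation-invariant kernel. By the Funk–Hecke formula, its eigenvalues are averages over $s\in[\tau\rho,1/2]$ of the normalized Gegenbauer polynomials. Laplace's formula expresses these as $\mathbb E(s+\mathrm i\sqrt{1-s^2}\,u)^j$, where $u$ is one coordinate of a uniform point on $S^{d-2}$. For $j\ge1$ and large $d$, their modulus is at most $\{1/4+1/(d-1)\}^{1/2}\le3/4$.

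Thus Condition M holds, and Lemma S.3 gives $T_n\prec q^{-1/2}$.

**Lower bound.** Among the Hamiltonian paths through the sample, choose the one that maximizes the sum of inner products of neighbours. This choice is symmetric.

Consider any path that replaces a set $E_-$ of $j\geq1$ true edges by a set $E_+$ of $j$ new edges. There are at most $\binom{n-1}j(j+1)!\,2^{j+1}\le(8n)^j$ such paths. Put
$$U=\frac{\sum_{ii'\in E_-}(d\rho-\langle Z_i,Z_{i'}\rangle)}{j\sqrt{2d\log n}},\qquad V=\frac{\sum_{ii'\in E_+}\langle Z_i,Z_{i'}\rangle}{j\sqrt{2d\log n}}.$$
The path can be the maximizer only if $U+V\ge\sqrt c-o(1)$. We have $\mathbb EU=0$ and $\mathbb EV=O(\rho)$. We claim that, for fixed $u,v\ge0$ and uniformly over paths,
$$\mathbb E\,n^{2j(uU+vV)}\le n^{j(u^2+v^2+o(1))}.\tag{S.3}$$

Up to a constant, the logarithm of the integrand is a sum of $d$ independent forms $z^\top Hz/2$. Here $z\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le\lambda\to1$. The graph $E_-\cup E_+$ has degree at most four, so
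$$\|H\|=O(\rho),\qquad\|H\|_F^2=4j(u^2+v^2)(\log n)/d.$$
The Gaussian determinant formula bounds each centred log moment generating function by $(1+o(1))\|H\|_F^2/4$. This proves (S.3).

Let $c>2$, and take $u=v=\sqrt c/2$. The maximizer differs from the true path with probability at most $\sum_j(8n)^jn^{-j(c/2-o(1))}\to0$. Ranking along it gives $T_n\sim\sqrt n/8$.

Now let $1<c<2$. Fix $0<\gamma'<u^2<\gamma$ and put $v=\sqrt c-u$. Then $v>u$ and $u^2+v^2>1$. For $j\ge n^{1-\gamma'}$ there are at most $(en^{\gamma'})^j$ choices of $E_-$. By (S.3) with $v$ replaced by zero, all of them satisfy $U\le u$, with probability tending to one. A maximizer with such a $j$ must then have
$$uU+vV=v(U+V)-(v-u)U\ge u^2+v^2-o(1).$$
By (S.3) and a union bound, this has vanishing probability.

The maximizer thus has fewer than $n^{1-\gamma'}$ new edges. Cut it into consecutive sets of size $w=\lfloor n^{\gamma'}/\log n\rfloor$. A set that meets both halves contains a new edge or the middle edge. Apply Lemma S.6, with $\gamma'$ close to $\gamma$. ∎

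### S.2.4 Proof of Theorem 4

Only boundedly many segments contain an interval of $\mathscr I$. Pass to a subsequence along which their rescaled endpoints converge, and the rescaled families of intervals inside them converge in Hausdorff distance. Let $T^{(j)}$ be the largest $T_{\mathcal I}$ within the $j$th such segment.

Consider one segment, of length $n'$, with its own $\sigma$-field $\mathcal S_j$ and any $\mathcal S_j$-measurable ranking. For $i\ne i'$,
$$\mathbb 1(R_{i'}<R_i)-\tfrac12=a_i-a_{i'}+\sum_{u=1}^{n'-1}c_u\,e^{2\pi\mathrm iu(R_i-R_{i'})/n'},\qquad|c_u|=\frac{|\cot(\pi u/n')|}{2n'}.$$
This is the discrete Fourier expansion of the sawtooth function, and $\sum|c_u|=O(\log n)$. The real and imaginary parts of $e^{2\pi\mathrm iuR_i/n'}$ are centred scores. By Lemma S.3, the Fourier terms contribute $\prec n$ to each double sum in $T_{\mathcal I}$. The linear terms contribute
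$$(e-t)\{X(t)-X(s)\}-(t-s)\{X(e)-X(t)\}.$$
Hence $T^{(j)}=\Psi_j\{X(\lfloor n'\cdot\rfloor)/\sqrt{n'}\}+o_P(1)$ for a continuous seminorm $\Psi_j$. Let $F_j$ be the distribution function of $\Psi_j(\mathbb B)/\sqrt{12}$. It is continuous, as the law of a nondegenerate continuous seminorm of a centred Gaussian process.

For each $t$, we claim that
$$\min_{\text{rankings}}\Pr(T^{(j)}\le\sqrt\lambda\,t\mid\mathcal S_j)\ge F_j(t)-o_P(1).$$
Otherwise, choose the minimizing ranking and condition on the $\mathcal S_j$-event where the inequality fails by a fixed amount. This contradicts Theorem 1(ii) and the conditional form of Theorem 1(i).

Now condition on the $\sigma$-fields of all segments. This fixes the ranking of the whole sample. By the Markov property, the time orders within segments are independent, and each has its conditional law given $\mathcal S_j$. Therefore
$$\liminf_n\Pr\big(\max_jT^{(j)}\le\sqrt\lambda\,t\big)\ge\prod_jF_j(t)=\lim_n\Pr\nolimits_{\rm iid}\big(\max_jT^{(j)}\le t\big).$$
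Continuity and monotonicity make this comparison uniform in $t$. Substituting the independent threshold $t_{\alpha,B}$ proves the theorem. Continuity also permits replacing $\lambda$ by one when $\rho\to0$. ∎

## S.3 Proofs of Lemmas S.1–S.5

Under Assumption 1, put $\Lambda_0=n^{1-3\epsilon/4}$ and $\tilde L=L\mathbb 1(L\le\Lambda_0)$. Markov's inequality gives
$$p_n:=\iint(L-\tilde L)\,dP\,dP\le n^{-\kappa\epsilon/4}.$$

### S.3.1 Proof of Lemma S.1

The centred $t$-step transition operator and its adjoint have norm at most $2$ on $L^1$ and at most $\rho^t$ on $L^2$. By interpolation, their norms on $L^{1+\kappa}$ are at most $2\rho^{\kappa t}$. Since $\iint L^{1+\kappa}\le n$, we obtain $\beta(t+1)\le n\rho^{\kappa t}$.

To construct $\nu$, take two copies of the state space, with measure $\mathrm{vol}$ equal to $P/2$ on each. Consider the reversible bipartite walk that steps forward from the first copy and backward from the second. Let $e(S,T)$ be its stationary flow from $S$ to $T$. Define $\tilde e$ in the same way from $\tilde L$. The spectral gap gives
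$$e(S,S^c)\ge(1-\rho)\,\mathrm{vol}(S)\,\mathrm{vol}(S^c).$$

Let $\phi=(1-\bar\rho)/8$. Consider the sets $S$ with $\mathrm{vol}(S)\le3/4$ and $\tilde e(S,S^c)\le\phi\,\mathrm{vol}(S)$. Each has volume at most $p_n/\phi$, because $\tilde e\ge e-p_n$. The family is closed under increasing countable unions, so it has a maximal member $S$ up to null sets. By maximality, every $T\subset S^c$ with $0<\mathrm{vol}(T)\le1/2$ satisfies
$$\tilde e(T,S^c\setminus T)>\phi\,\mathrm{vol}(T).$$
So the walk on $S^c$ with weights $\tilde e$ has degrees in $[\phi,1]$ and conductance at least $\phi$. By Cheeger's inequality (Lawler and Sokal, 1988), its spectrum on centred functions is bounded above by $1-\phi^2/8$.

Let $\nu$ be the law of $(Z_1,Z_2)$ given that $L\le\Lambda_0$ and both endpoints lie outside $S$. Then $q\ge1-p_n-2p_n/\phi$ and $\ell\le\Lambda_0/\phi^2$. Condition M holds with $\theta=1-\phi^2/8$ and $\eta=\epsilon/4$. ∎

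### S.3.2 Proof of Lemma S.2

Put $w=\lceil m^{1-\eta/2}\rceil$. We first show that weighted counts of rewirings concentrate.

**Lemma S.7.** Let $\pi$ be a probability measure. Let $0\le K\le\Lambda$ be a kernel that integrates to one in each argument, and whose operator has norm at most $\theta$ on centred functions in $L^2(\pi)$. Let $f,f'\le\Lambda$ be probability densities. Take $k$ independent iid samples from $\pi$, each of size at least $w/3$. Let $W$ be the average of
$$f(\xi_1)K(\xi_1,\xi_2)\cdots K(\xi_{k-1},\xi_k)f'(\xi_k)$$
over all choices of $\xi_s$ from sample $s$. For every fixed $p$, $\|W-1\|_p\le C_pk\sqrt{\Lambda/w}$.

*Proof.* Let $f_1=f$, and let $f_{s+1}$ be the average of $f_s(\xi)K(\xi,\cdot)$ over sample $s$. Write $\bar f_s=\int f_s\,d\pi$ and $z=C_p\sqrt{\Lambda/w}$. For $p\ge2$ and $N$ nonnegative iid variables, Rosenthal's inequality states that
$$\mathbb E|\bar Y-\mathbb EY|^p\le C_p\{(\mathbb EY^2/N)^{p/2}+\mathbb EY^p/N^{p-1}\}.$$

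We have $f_s\le\Lambda\bar f_s$, and $\bar f_{s+1}$ is a sample mean of $f_s$. Hence $\|\bar f_{s+1}-\bar f_s\|_p\le z\|\bar f_s\|_p$, and so $\|\bar f_s-1\|_p\le2kz$.

From now on, take $L^p$ norms over both the samples and $\pi$. The $j$th moment of $f_s(\xi)K(\xi,\xi')$ over $\xi$ is at most $\Lambda^{j-1}(K^*f_s^j)(\xi')$. Rosenthal's and Jensen's inequalities give
$$\|f_{s+1}-K^*f_s\|_p\le z\|f_s\|_p.$$
By interpolation, $(K^*)^t$ has norm at most $2\vartheta^t$ on centred functions in $L^p$, where $\vartheta=\theta^{2/p}$. Thus $u_s=\|f_s-\bar f_s\|_p$ satisfies
$$u_{s+1}\le2\vartheta^su_1+4z\sum_{t\le s}\vartheta^{s-t}(u_t+2).$$
Induction gives $u_{s+1}\le2(\vartheta+4z)^su_1+Cz$. Since $u_1\le\Lambda$ and $k\gg\log m$, we get $\|f_{k/2}-1\|_p\le Ckz$.

The same bound holds for the function obtained by working backward from $f'$. Now $W$ is the mean, over sample $k/2$, of the product of these two functions, and both are independent of that sample. Minkowski's and Hölder's inequalities give $\|W-1\|_{p/2}\le Ckz$. ∎

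*Proof of Lemma S.2.* Choose a version of $\ell$ that integrates to one in each argument everywhere. Let $\mathsf P_N^{u,v}$ be the law of $N$ pieces with density
$$\ell(u,y(D_1))\prod_{j<N}\ell(x(D_j),y(D_{j+1}))\;\ell(x(D_N),v)$$
with respect to $\mu^N$. Under this law, the $N-1$ inner links are iid from $\nu$ and independent of the two outer endpoints. Averaging over $(u,v)\sim\nu_1\otimes\nu_2$ gives the stationary law $\mathsf P_N$.

Let $\mathsf U_N^{u,v}$ and $\mathsf U_N$ be the corresponding laws of the multiset of pieces. Write $*$ for the law of the union of independent multisets. All total sizes below are at most $m$. Call $N$ *long* if $N\ge m^{1-\eta/4}$.

Write $\mathsf P\approx_j\mathsf P'$ if, on every event, each law is at most $\exp(Cjm^{-\eta/5})$ times the other, plus a negligible term. This relation is preserved by maps, mixtures and products with a common law. The indices add along chains of comparisons.

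**Step 1: a long stretch hides its boundary.** We show that $\mathsf U_N^{u,v}\approx_1\mathsf U_N$ for long $N$.

Cut the sequence at $k$ inner links into stretches $P_0,\dots,P_k$, each of at least $w$ pieces. Rearrange them as
$$P_1P_3\cdots P_{k-1}\,P_0P_2\cdots P_k.$$
Let $(x_s,y_s)$ be the link between $P_{s-1}$ and $P_s$, and let $y_0$ be the first observation of $P_0$. With a new left boundary value $u'$, the created and destroyed links have weights
$$W=\ell(u',y_1)\prod_{s=1}^{k-1}\ell(x_s,y_{s+1})\,\ell(x_k,y_0),\qquad W'=\ell(u,y_0)\prod_{s=1}^k\ell(x_s,y_s).$$
The $\mathsf P_N^{u,v}$-density of the old sequence times $W$ equals the $\mathsf P_N^{u',v}$-density of the new sequence times $W'$.

The rearrangement preserves $\mu^N$ and the multiset. It also acts bijectively on the allowed choices of cut positions. Averaging over these choices gives, for every multiset event $E$,
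$$\mathbb E^{u,v}(\mathbb 1_E\overline W)=\mathbb E^{u',v}(\mathbb 1_E\overline{W'}).\tag{S.4}$$

Given $y_0$, the weight $W$ has the form in Lemma S.7, with $\pi=\nu$ and $K((x,y),(x',y'))=\ell(x,y')$. So does $W'$ as a function of the new sequence, given its first observation $y_1$. To see this, list the new links as $(x_k,y_0),(x_{k-1},y_k),\dots,(x_1,y_2)$.

To apply Lemma S.7, partition the link positions into intervals with lengths in $[w/3,w]$. A *box* is a product of $k$ distinct intervals, taken in increasing order. The allowed choices are covered by the boxes. They contain every box that includes a choice with all stretches of length at least $3w$. The sizes of these two unions of boxes differ by a fraction $O(k^2w/N)$.

The weights are nonnegative, so Lemma S.7 and Minkowski's inequality give
$$\|\overline W-1\|_p+\|\overline{W'}-1\|_p\le C_pk^2m^{-\eta/4}$$
for every $p$. Both averages therefore lie within $m^{-\eta/5}$ of one, except on events that contribute negligibly to (S.4). This proves $\mathsf U_N^{u,v}\approx_1\mathsf U_N^{u',v}$. The mirror argument changes $v$, and averaging over the boundary values completes the step.

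Conditioning on the first $s$ pieces under $\mathsf P_{s+N}$, we also obtain
$$\mathsf U_s*\mathsf U_N\approx_1\mathsf U_{s+N}\qquad(N\text{ long}).\tag{S.5}$$

**Step 2: a long stretch absorbs a short one.** We show that
$$\mathsf U_s^{u,v}*\mathsf U_N\approx_k\mathsf U_{s+N}\qquad(s\ge g,\ N\ge m^{1-\eta/8}).\tag{S.6}$$

We first prove the same relation for $s=k$. Choose $k$ intervals of length $2w$ in $[N+k]$, with long gaps between them and at both ends. Select one even position in each. Tilt $\mathsf P_{N+k}$ by the $\mathsf P_k^{u,v}$-density of the selected pieces.

Pieces at even positions are iid from $\mu$, so after tilting the selected pieces have law $\mathsf P_k^{u,v}$. Given them, the others form $k+1$ independent long stretches. By Step 1 and (S.5), the tilted law of the multiset is $\approx_k\mathsf U_k^{u,v}*\mathsf U_N$.

Now average over the selected positions. Lemma S.7, with $\pi=\mu$, shows that the average tilt concentrates at one as in Step 1. The averaged law is thus also $\approx_1\mathsf U_{N+k}$. This settles the case $s=k$.

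For $s\ge2k+1$, the middle $s-2k$ pieces under $\mathsf P_s^{u,v}$ have law $\mathsf P_{s-2k}$. Condition on them and absorb the two outer stretches of length $k$. Then absorb the middle by (S.5). This proves (S.6).

**Step 3: relocation.** Fix an admissible list with lengths $l_1,\dots,l_J$. For now, condition only on $D_0$ and $D_{m+1}$. The listed contents are independent, with laws $\mathsf P_{l_i}$. Given them, the $J+1$ gaps are independent, with laws of the form $\mathsf P_s^{u,v}$ and $s\ge g$.

Some gap has length at least $m^{1-3\zeta}/2\ge m^{1-\eta/8}$. Apply Step 1 to it and (S.6) to the others. The joint law of the contents and the multiset of remaining pieces is then
$$\approx_{Jk}\ \mathsf P_{l_1}\otimes\cdots\otimes\mathsf P_{l_J}\otimes\mathsf U_{m-\sum l_i}.$$
This law does not depend on the positions, and $Jkm^{-\eta/5}=o(m^{-\zeta})$. Finally, $\{\hat m=m\}$ is determined by $\mathcal G$, so conditioning on it only multiplies the negligible term by at most $n^2$. ∎

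### S.3.3 Proof of Lemma S.3

Divide the $b_j$ by $2r^2/q$. Set them to zero on the negligible $\mathcal G$-event where some piece is longer than $r^2/q$. We may thus assume $|b_j|\le1$.

Fix $p\ge2$ and $0<\delta<\zeta$. Put $J=\lfloor m^\delta\rfloor$ and $s(l)=\max_{|I|\le l}\|A(I)\|_p$. Let $J\le l\le m/(2J)$.

An interval of length at most $Jl$ consists of $J'\le J$ intervals of length $l$ and a shorter remainder. Trimming these intervals changes the sum by at most $2gJ$. By Lemma S.2, the trimmed sum may be replaced by the sum over $J'$ trimmed $l$-tiles drawn uniformly without replacement. This costs a factor of at most two in $L^p$, plus a negligible term.

Let $\bar A$ be the mean of all trimmed tile sums. Since $\sum b_j=0$, we have $J\|\bar A\|_p\le2gJ+s(l)$. Given the data, convex functions of a sample sum have smaller expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). The Marcinkiewicz–Zygmund inequality then bounds the $L^p$ norm of the centred sum by $C_p\sqrt J\,s(l)$. Hence
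$$s(Jl)\le C_p\sqrt J\,s(l)+C_pJg.$$

Starting from $s(J)\le J$, at most $2/\delta$ iterations give $s(J^i)\le CJ^{(i+1)/2}$ whenever $J^i\le m/2$. Splitting a general interval into $O(J)$ parts gives $\|A(I)\|_p\le CJ^{3/2}|I|^{1/2}$. Since $p$ and $\delta$ are arbitrary, the first claim follows.

A time interval $\mathcal I$ contains at most $\min(|\mathcal I|,m)$ of the pieces $D_1,\dots,D_m$, together with parts of two other pieces. The centring contributes $\prec q^{-1}$. This gives the second claim, and the third follows from $m\le qn$. ∎

### S.3.4 Proof of Lemma S.4

Let $A_i$ be the sum over the $i$th $l$-tile, so that $A_i\prec\sqrt l$. Put $\chi=n^{-\zeta}+l^{-1/2}+l/n$. We first show that, for every lag $e\ge1$,
$$\Big\|\sum_iA_iA_{i+e}\Big\|_2\le n^{1+o(1)}\sqrt\chi.\tag{S.7}$$

Trimming changes the sum by $\prec n/\sqrt l$, so we use trimmed tiles. Expand the square. The $O(n/l)$ terms with a repeated tile contribute at most $n^{1+o(1)}l$.

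In a term with four distinct tiles, replace the fourth by a uniformly chosen tile other than the first three. By Lemma S.2, the expectation changes by at most $n^{-\zeta+o(1)}l^2$. Since $\sum b_j=0$, the mean of the available tile sums is $\prec1+l^{3/2}/n$. Each such term therefore has expectation at most $n^{o(1)}l^2\chi$ in absolute value. There are at most $(n/l)^2$ terms, which proves (S.7).

Now suppose that $l\le h$. Let $\bar X$ be the step function that jumps by $A_i$ at time $t_{il}$. By Lemma S.3, $X-\bar X\prec\sqrt l$. Replacing $X$ by $\bar X$ thus changes $n\hat\sigma_h^2$ by $\prec n\sqrt{l/h}$, and turns it into
$$\sum_{i,i'}\big(1-|t_{il}-t_{i'l}|/h\big)_+A_iA_{i'}.$$
Only lags below $h/l$ contribute. By (S.1), each coefficient is within $\prec h^{-1/2}$ of the deterministic value $(1-|i-i'|lr/(qh))_+$. The diagonal is $Q_l$. Hence (S.7) gives
$$\mathbb E|\hat\sigma_h^2-Q_l/n|\le n^{o(1)}\{\sqrt{l/h}+(h/l)\sqrt\chi\}.$$

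This tends to zero if $0<b-b'<\frac12\min(\zeta,b'/2,1-b')$. Any two exponents in $(0,1)$ are joined by a finite chain of such comparisons, alternating between bandwidths and tile lengths. ∎

### S.3.5 Proof of Lemma S.5

Take $s$ iid copies $(x_i,y_i)$ of $(Z_1,Z_2)$, and write $L_{ij}=L(x_i,y_j)$. Given the two unordered samples, each matching between them has probability proportional to the product of its entries $L_{ij}$. Let $M$ be the doubly stochastic matrix of edge probabilities. With $\|\cdot\|$ denoting the empirical $L^2$ norm, put
$$\Delta=\sup\Big\{\|Mf\|^2-\rho^2\|f\|^2:\ |f|\le1,\ \sum_jf(y_j)=0\Big\}.$$

**Lemma S.8.** Under Assumption 1, let $n$ be large and $n^{1-\epsilon/2}\le N_0\le n$. Then $\mathbb E\Delta\le n^{-\kappa\epsilon/16}$ for some $s\in[N_0/2,N_0]$.

*Proof.* The mutual information between the unordered samples is $\phi_s=\mathbb E\log\{\operatorname{per}(L_{ij})/s!\}\ge0$, with $\phi_0=0$. The minor formula for $M_{11}$ gives $\mathbb E\log(sM_{11}/L_{11})=\phi_{s-1}-\phi_s$.

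Let $\widehat M_{ij}=L_{ij}/\sum_{j'}L_{ij'}$. The first row of $M$ is the conditional law of $y_1$ given $x_1$ and the unordered samples. Therefore
$$\mathbb E\,\mathrm{KL}(M_{1\cdot}\|\widehat M_{1\cdot})=\mathbb E\log\frac{M_{11}}{\widehat M_{11}}=\phi_{s-1}-\phi_s+\mathbb E\log\Big(s^{-1}\sum_jL_{1j}\Big).$$
By Jensen's inequality, the last term is at most $\mathbb E\log(1+L_{11}/s)\le\kappa^{-1}(n^{1-\epsilon}/s)^\kappa$. Sum over $s\le N_0$. The $\phi_s$ telescope, so some $s\in[N_0/2,N_0]$ has expected divergence $O(n^{-\kappa\epsilon/2})$.

Fix this $s$. Apply Pinsker's inequality, truncate at $\Lambda_0$, and bound the truncated row sums by their variance. The diagonal entry of a row is truncated with probability $p_n$. We obtain
$$\mathbb E\,s^{-1}\sum_{i,j}|M_{ij}-\tilde L_{ij}/s|\le C\big(n^{-\kappa\epsilon/4}+\sqrt{\Lambda_0/s}\big).\tag{S.8}$$

Put $H=\tilde L-1$, and define
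$$\Gamma(P_1,P_2)=\sup_{|f|,|f'|\le1}\iint\Big\{f'(x)H(x,y)f(y)-\frac{f'(x)^2}2-\frac{\rho^2f(y)^2}2\Big\}\,dP_1\,dP_2.$$
The definition of $\rho$ gives $\Gamma(P,P)\le p_n$.

Maximizing pointwise over $f'(x)$ produces a 1-Lipschitz function of $\int H(x,y)f(y)\,dP_2$. Replace $P_1$ by the empirical law of $N'$ iid points. By symmetrization and the contraction principle, this increases $\Gamma$ in expectation by at most
$$2\,\mathbb E\int\Big|\frac1{N'}\sum_i\varepsilon_iH(x_i,y)\Big|\,dP_2\le\frac{2\|H\|_{L^2(P_1\otimes P_2)}}{\sqrt{N'}},$$
where the $\varepsilon_i$ are random signs. The same holds for $P_2$. Also $\iint H^2\,dP\,dP\le\Lambda_0+1$.

Split $[s]$ into $J=\lfloor n^{\epsilon/8}\rfloor$ nearly equal blocks. The value $\hat\Gamma$ for the two full empirical laws is at most the weighted average of its values for pairs of blocks. Distinct blocks are independent, and a diagonal pair has expected value $O(1)$. So
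$$\mathbb E\hat\Gamma\le p_n+C\sqrt{\Lambda_0J/s}+C/J.$$

For centred $f$, take $f'=Mf$. This shows that $\Delta/2$ is at most $\hat\Gamma$ plus the random quantity in (S.8). ∎

*Proof of Lemma S.5.* Let $b<\kappa\epsilon/80$. Take $s$ from Lemma S.8 with $N_0=\lfloor n/h^{12}\rfloor$, so that $\mathbb E\Delta\le h^{-5}$. Put $N=h^5s$.

**Step 1: sampling windows.** Independently of the data, choose $N$ labelled times in $[n-h-1]$, uniformly subject to mutual distances of at least $2h$. Each time $t$ defines a window $(t,t+h]$. Divide the labels into $h^5$ groups of size $s$.

Given the other times, each time is within $O(Nh/n)=O(h^{-6})$ of uniform in total variation. A second-moment calculation, conditional on the data, gives the following. For any function of $t$ bounded by one, its mean over a group is within $O(h^{-3})$ of its mean over all $t$, in $L^2$.

Let $Y$ be the average of the squared sums of $a$ over the $N$ windows. It follows that $Y=h\hat\sigma_h^2+o_P(1)$.

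**Step 2: conditioning.** Since $h\ge r$, we may treat the windows as iid paths, at negligible cost in total variation. In each group, let *layer $t$* be the unordered set of $t$th observations of its windows.

A *filler* is the stretch from the last point of a window to the first point of its successor. The two outer stretches count as one filler, leading from the last window to the first. Let $\mathcal H$ be generated by all layers and the unordered set of fillers. The score $a$ is $\mathcal H$-measurable.

The successor map is a uniform $N$-cycle on the labels. The filler lengths, indexed by the label of the preceding window, are exchangeable. The successor map, these lengths and the window contents are independent.

Let $\Pr'$ be the model in which the successor map is instead a uniform permutation. Our model is $\Pr'$ conditioned on an event of probability $1/N$. Under $\Pr'$, the law of the set of fillers given the windows depends only on the first and last layers. So, given $\mathcal H$, the matchings between consecutive layers are independent, within and across groups. Each has the law described before Lemma S.8.

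Each group average lies in $[0,h^2]$. Hoeffding's inequality under $\Pr'$ therefore gives
$$\Pr\{|Y-\mathbb E'(Y\mid\mathcal H)|>1\}\le2Ne^{-2h}.$$

**Step 3: the conditional variance.** Fix a group, with matching matrices $M_1,\dots,M_{h-1}$ and corresponding errors $\Delta_t$. Under $\Pr'(\cdot\mid\mathcal H)$, a uniformly chosen window of this group is a Markov chain through the layers. It has uniform marginals and transitions $M_t$.

Let $\bar a_t$ be the mean of $a$ on layer $t$. Define centred functions on the layers by $g_h=a-\bar a_h$ and $g_t=a-\bar a_t+M_tg_{t+1}$. Then $|g_t|\le h$. Put
$$U^2=\sum_{t\le h}\|g_t\|^2,\qquad V^2=\sum_{t<h}\|M_tg_{t+1}\|^2,\qquad\Sigma^2=\sum_{t\le h}\|a-\bar a_t\|^2.$$
The martingale decomposition shows that the conditional second moment of the window sum is $(\sum_t\bar a_t)^2+U^2-V^2$. Moreover,
$$V\le U,\qquad V^2\le\rho^2U^2+h^2\sum_t\Delta_t,\qquad U-V\le\Sigma\le U+V.$$

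Under $\Pr$, Step 1 and Lemma S.8 show that each of $|\sum_t\bar a_t|$, $|\Sigma^2-h/12|$ and $h^2\sum_t\Delta_t$ has expectation $O(h^{-2})$. Groups in which one of them exceeds one thus contribute only $O_P(1)$ to $\mathbb E'(Y\mid\mathcal H)$.

In every other group, $U\ge\Sigma/2\to\infty$, so $V/U\le\rho+o(1)$. Consequently,
$$\lambda^{-1}-o(1)\le\frac{U-V}{U+V}\le\frac{U^2-V^2}{\Sigma^2}\le\frac{U+V}{U-V}\le\lambda+o(1).$$
Averaging over groups and dividing by $h$ gives $\lambda^{-1}-o_P(1)\le12\hat\sigma_h^2\le\lambda+o_P(1)$. ∎
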